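\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Proof of the Lower Bound for Smooth and Non-convex\\ Stochastic Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan, Huang, Chen, Zhang, Zhang and Pan \cite{yuan} proved a lower bound of order $\sigma\sqrt{L\Delta/(nT)}+L\Delta/(T\sqrt{1-\beta})$ for non-convex stochastic decentralized optimization, for every network size $n\ge2$ and every connectivity measure $\beta\in[0,\cos(\pi/n)]$. Their argument analyzes the spectrum of the ring-lattice graph, imports a hard function and a concentration lemma, and builds two instances.

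This paper gives a short, self-contained proof of the same theorem and of the graph theorem behind it. We weight the edges of the ring-lattice by how often a fixed family of routes uses them, which reduces the spectral estimate to one application of the Cauchy--Schwarz inequality. We also give a hard function whose properties can be read off two partial derivatives. A single instance and Markov's inequality then yield both terms of the bound.
\end{abstract}

\section{Introduction}

\textbf{1.1 Motivation.} In decentralized optimization, $n$ nodes minimize the average of their loss functions while exchanging messages only along the edges of a graph. One exchange applies a weight matrix $W$, and the connectivity measure $\beta=\|W-\frac1n\one\one^T\|$ records how slowly repeated exchanges approach the global average. Lower bounds in terms of $n$ and $\beta$ show how much of the cost of gradient noise and of sparse communication is unavoidable.

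\textbf{Prior understandings in theoretical limits.} Lu and De Sa \cite{lu} obtained the lower bound for smooth non-convex problems when $\beta=\cos(\pi/n)$, together with an algorithm that matches it up to a logarithm. The main theorem of Yuan et al.\ \cite[Theorem 2]{yuan} extends the bound to all $\beta\in[0,\cos(\pi/n)]$ with $n$ fixed. We know of no other proof for this range. The statement is simple and the proof is long, which prompts the question:

\emph{Can the lower bound for general weight matrices be proved from first principles, without computing a spectrum?}

\textbf{Challenges.} Two objects are needed. The first is a weight matrix with prescribed $n$ and $\beta$ whose graph has two sets of $\Omega(n)$ nodes at distance $\Omega(1/\sqrt{1-\beta})$. In \cite{yuan} all edges of a ring-lattice get the same weight, and the spectral gap is bounded by studying the extrema of a Dirichlet kernel. The second is a function whose gradient stays large until all of its coordinates have been discovered, one at a time. In \cite{yuan} this function and its properties are quoted from \cite{carmon,arjevani}.

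\medskip
\noindent\textbf{1.2 Main results.} We reprove Theorems 1 and 2 of \cite{yuan} over their whole parameter range, with explicit constants. No result from the literature is used as a step of the proof. There are three simplifications, compared with the original in Table \ref{tab}.

\begin{itemize}[leftmargin=1.5em]
\item We fix an $m$-step route for each displacement on the ring, and let the weights be the frequencies of the steps. The spectral gap is then at least $1/m^2$, whichever routes were chosen.
\item We build the hard function from the link $\sqrt{1+(b-\psi(a))^2}-\psi(a)$, where $\psi$ is a smoothed step. Everything required of it is checked in a few lines.
\item We use one instance for both terms. The number of discovered coordinates is at most the number of successful coin tosses in the oracle, so a first moment replaces the concentration lemma.
\end{itemize}

\begin{table}[t]
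\centering\small
\caption{Ingredients of the two proofs. Numbered lemmas in the middle column are those of \cite{yuan} unless stated otherwise.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{Yuan et al.\ \cite{yuan}} & \textbf{This paper}\\
\midrule
Spectral gap & Diagonalization, kernel extrema (Lemmas 2, 3) & Inequality \eqref{gap}\\
Hard function & Quoted from \cite{carmon,arjevani} (Lemma 4) & Checked from \eqref{partials}\\
Effect of noise & Exponential tail bound \cite[Lemma 2]{lu} & Markov's inequality\\
Instances & Two & One\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{1.3 Other related works.} The proof draws on the following ideas.

\textbf{Lower bounds.} Chain-like hard functions go back to Nesterov \cite{nesterov}. Carmon et al.\ \cite{carmon} built the standard non-convex chain. We keep their device of inspecting the first small coordinate, where the contributions of two adjacent links have the same sign. Pan, Zheng and Li \cite[Section 4.1.1]{pan} recently gave another alternative to that chain, with a different link, in work on deterministic minimax problems. The oracle that hides one coordinate behind a coin toss is due to Arjevani et al.\ \cite{arjevani}. Giving the odd and even links to different nodes comes from \cite{as,scaman}, and is used for non-convex problems in \cite{lu,yuan,huang}.

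\textbf{Ring-lattice graph.} From \cite{yuan} we take the graph family, the two opposite arcs, and the rescaling of a Laplacian to reach $\beta$ exactly. Inequality \eqref{gap} is an instance of the path comparison method of Diaconis and Saloff-Coste \cite{dsc}. Choosing the weights after the paths removes the congestion estimate that this method normally requires. Weights adapted to paths also appear in the study of fastest mixing Markov chains \cite{oz}.

\section{Problem setup}\label{setup}

\textbf{Problem setup.} The nodes are labeled by $\ZZ_n=\{0,\dots,n-1\}$. Node $i$ holds $f_i:\RR^d\to\RR$, and the common objective is $f=\frac1n\sum_i f_i$. We write $x_j$ for the $j$-th coordinate of $x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\medskip
\noindent\textbf{Assumptions.} We work with the classes of \cite{yuan}.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{Function class.} $\mathcal F_L$ consists of the $L$-smooth functions, that is, those with $L$-Lipschitz gradient, in any dimension $d$.

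\item \textbf{Oracle class.} An oracle $\tilde g_i$ lies in $\mathcal O_{\sigma^2}$ if $\EE\,\tilde g_i(x)=\nabla f_i(x)$ and $\EE\|\tilde g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$. Every query uses fresh independent randomness.

\item \textbf{Weight matrix class.} $\mathcal W_{n,\beta}$ consists of the $n\times n$ matrices with $W\one=W^T\one=\one$ and $\|W-\frac1n\one\one^T\|=\beta$. We say $W$ is \emph{associated} with a graph if $w_{ij}\in(0,1)$ when $i,j$ are equal or adjacent, and $w_{ij}=0$ otherwise.

\item \textbf{Algorithm class.} $\mathcal A_W$ consists of the zero-respecting algorithms that communicate through $W$. As in the proof in \cite{yuan}, the starting point is the origin. To make the definition precise, give each node $i$ a set $C_i\subseteq\{1,\dots,d\}$ of known coordinates, initially empty. Every vector held by node $i$ is supported in $C_i$. The sets grow in two ways.
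\begin{itemize}
\item In a \emph{query}, node $i$ calls its oracle at a point supported in $C_i$ and adds the support of the answer to $C_i$.
\item In a \emph{round}, all nodes act simultaneously, and node $i$ adds to $C_i$ every set $C_j$ with $w_{ij}\ne0$.
\end{itemize}
An algorithm with \emph{budget} $T$ makes at most $T$ queries per node and at most $T$ rounds. It may order them adaptively and may be randomized.
\end{itemize}

\noindent\textbf{Lower bound metric.} The output $\hat x$ may be any vector supported in $\bigcup_iC_i$, which includes every linear combination of past local models. Its error is $\EE\|\nabla f(\hat x)\|^2$.

\section{Ring-lattice graph}

Communication is a bottleneck when two large groups of nodes are far apart. This section provides such groups for prescribed $n$ and $\beta$. The proof is in Appendix \ref{app-graph}.

\begin{definition}[\sc Ring-lattice graph]
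For $1\le r\le\lfloor n/2\rfloor$, the ring-lattice graph of radius $r$ joins two distinct nodes of $\ZZ_n$ when their cyclic distance is at most $r$.
\end{definition}

For $r<\lfloor n/2\rfloor$ this is the graph $\mathcal R_{n,2r}$ of \cite{yuan}. For $r=\lfloor n/2\rfloor$ it is the complete graph, which is also counted as a ring-lattice there. Below, $\dist$ denotes graph distance.

\begin{theorem}\label{thm-graph}
Let $n\ge2$ and $\beta\in[0,\cos(\pi/n)]$. There is a ring-lattice graph on $n$ nodes such that
\begin{itemize}[leftmargin=3em]
\item[(1)] some symmetric $W\in\mathcal W_{n,\beta}$ is associated with it;
\item[(2)] its diameter $D$ and two disjoint node sets $E_1,E_2$ with $|E_1|=|E_2|\ge n/4$ satisfy
\[
\frac1{12\sqrt{1-\beta}}\le\dist(E_1,E_2)\le D\le\frac1{\sqrt{1-\beta}}.
\]
\end{itemize}
\end{theorem}

In particular $D=\Theta(1/\sqrt{1-\beta})$, which is \cite[Theorem 1]{yuan}.

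\section{Lower bound with general weight matrices}

We place the odd links of a chain on $E_1$ and the even links on $E_2$. Every new coordinate then costs a successful coin toss, and every one after the first also costs $\dist(E_1,E_2)$ rounds. These two costs give the two terms below. The proof is in Appendix \ref{app-lower}.

\begin{theorem}\label{thm-main}
Let $L,\Delta,\sigma>0$, $n\ge2$, $T\ge1$ and $\beta\in[0,\cos(\pi/n)]$. There are functions $f_i\in\mathcal F_L$ with $f(0)-\inf f\le\Delta$, oracles $\tilde g_i\in\mathcal O_{\sigma^2}$, and a matrix $W\in\mathcal W_{n,\beta}$ for which every $A\in\mathcal A_W$ with budget $T$ has
\begin{equation}\label{main}
\EE\|\nabla f(\hat x)\|^2\ \ge\ 10^{-5}\min\left\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta}{T\sqrt{1-\beta}}\right\}.
\end{equation}
\end{theorem}

\begin{remark}[\bf Comparison with the original statement]
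A bound valid for all $T$ needs the cap $L\Delta$, because smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$. The proof in \cite[Appendix D.1]{yuan} instead takes $T$ large: it assumes $T=\Omega(1/\sqrt{1-\beta})$ and, through the condition $d\ge2$, that $nT=\Omega(\sigma^2/(L\Delta))$. In that regime the sum in \eqref{main} is $O(L\Delta)$, so the cap affects only the constant. Thus Theorem \ref{thm-main} contains \cite[Theorem 2]{yuan}, including the version with $\Delta$ given in that appendix. In both proofs the instance depends on $T$ but not on the algorithm.
\end{remark}

\begin{remark}[\bf Larger $\beta$]
The condition $\beta\le\cos(\pi/n)$ is used only to show $m\le\lfloor n/2\rfloor$ in Appendix \ref{app-graph}. Replacing $m$ there by $\min\{m,\lfloor n/2\rfloor\}$ proves \eqref{main} for every $\beta\in[0,1)$, with $\min\{n,1/\sqrt{1-\beta}\}$ in place of $1/\sqrt{1-\beta}$.
\end{remark}

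\section{Conclusion}

The lower bound of \cite{yuan} for general weight matrices follows from one Cauchy--Schwarz estimate, a sign check on a function of two variables, and a count of coin tosses and rounds. We have not revisited the further results of \cite{yuan}, namely the bound under the Polyak--\L ojasiewicz condition and the analysis of their algorithm.

\begin{thebibliography}{99}\small
\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. In \emph{NeurIPS}, 2022. arXiv:2210.07863.

\bibitem{lu} Y. Lu and C. De Sa. Optimal complexity in decentralized training. In \emph{ICML}, 2021. arXiv:2006.08085.

\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020. arXiv:1710.11606.

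\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023. arXiv:1912.02365.

\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{pan} S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NIPS}, 2015.

\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017. arXiv:1702.08704.

\bibitem{huang} X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.

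\bibitem{dsc} P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. \emph{Annals of Probability}, 21(4):2131--2156, 1993.

\bibitem{oz} S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.
\end{thebibliography}

\appendix

\section{Ring-lattice graph: Proof of Theorem \ref{thm-graph}}\label{app-graph}

\emph{(Step 1: the graph.)} Set
\[
h=\lfloor n/2\rfloor,\qquad m=\max\Big\{1,\Big\lfloor \frac1{\sqrt{2(1-\beta)}}\Big\rfloor\Big\},\qquad r=\lceil h/m\rceil,
\]
and take the ring-lattice graph of radius $r$. Since $\max\{1,\lfloor y\rfloor\}\ge y/2$, we have $\frac13\le m\sqrt{1-\beta}\le1$. Since $1-\beta\ge2\sin^2(\frac{\pi}{2n})\ge2/n^2$, we have $m\le h$, and hence $r\le2h/m$.

Each $s\in\ZZ_n$ has a representative of absolute value at most $h\le mr$. We may therefore fix a \emph{route}
\[
s\equiv\ell_1(s)+\dots+\ell_m(s)\pmod n,\qquad \ell_t(s)\in\{-r,\dots,r\},
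\]
using at most one non-zero step whenever that is possible. In particular $D\le m$.

Let $E_1=\{0,\dots,\lfloor h/2\rfloor\}$ and $E_2=h+E_1$. Each has at least $(h+1)/2\ge n/4$ nodes. Differences between their elements lie in $[h/2,3h/2]$ and $n\ge2h$, so their cyclic distance is at least $h/2$. Hence $\dist(E_1,E_2)\ge h/(2r)\ge m/4$, which proves (2).

\medskip
\noindent\emph{(Step 2: the weights.)} If $\beta<1/2$, then $m=1$, the graph is complete, and $W=\beta I+\frac{1-\beta}n\one\one^T$ satisfies (1). Assume now $\beta\ge1/2$, so that $(1-\beta)m^2\le1/2$. Let $S$ be the cyclic shift matrix, and average over all steps of all routes:
\[
P=\frac1{nm}\sum_{s\in\ZZ_n}\sum_{t=1}^m\frac{S^{\ell_t(s)}+S^{-\ell_t(s)}}2 .
\]
This matrix is symmetric and doubly stochastic. Its off-diagonal entries vanish off the edges, and the one-step routes make them positive on the edges. If $x\perp\one$, then $\sum_sS^sx=0$, and so
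\begin{equation}\label{gap}
2\|x\|^2=\frac1n\sum_s\|x-S^sx\|^2\le\frac mn\sum_{s}\sum_{t=1}^m\|x-S^{\ell_t(s)}x\|^2=2m^2\,x^T(I-P)x .
\end{equation}
For the inequality, telescope $x-S^sx$ along the route of $s$, apply Cauchy--Schwarz to the $m$ terms, and use that $S$ preserves norms.

By \eqref{gap}, the least eigenvalue $\gamma$ of $I-P$ on $\one^\perp$ is at least $1/m^2$. Thus $\theta=(1-\beta)/\gamma$ lies in $(0,1/2]$, and $W=(1-\theta)I+\theta P$ is symmetric, doubly stochastic and associated with the graph. As $\|P\|\le1$, the eigenvalues of $W$ on $\one^\perp$ are at least $1-2\theta\ge0$. The largest is $1-\theta\gamma=\beta$. This proves (1). \qed

\section{Lower bound: Proof of Theorem \ref{thm-main}}\label{app-lower}

Let $\prog(x)$ be the largest index $j$ with $x_j\neq0$, and let $\prog(0)=0$. Define
\[
\psi(a)=\begin{cases}0,&a\le0,\\ 1-\cos(\pi a),&0\le a\le1,\\ 2,&a\ge1,\end{cases}
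\qquad H(u)=\sqrt{1+u^2},\qquad \phi(a,b)=H\big(b-\psi(a)\big)-\psi(a).
\]
For $x\in\RR^d$ and $1\le j\le d$, the $j$-th \emph{link} is $\phi(x_{j-1},x_j)$, with the convention $x_0=1$.

\begin{lemma}\label{chain}
Let $F_1$ be the sum of the odd links, $F_2$ the sum of the even links, and $F=F_1+F_2$.
\begin{enumerate}[label=(\roman*)]
\item $F_1$ and $F_2$ are $32$-smooth, and $F(0)-\inf F\le2d$.
\item Let $j=\prog(x)+1\le d$ and $\nu\in\{1,2\}$. Then $\nabla F_\nu(x)$ vanishes beyond coordinate $j$. Its $j$-th coordinate lies in $[-1,1]$, and is zero unless $j\equiv\nu\pmod2$.
\item If $x_d=0$, then $\|\nabla F(x)\|^2\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H'(u)=u/\sqrt{1+u^2}$ is increasing and $1$-Lipschitz, with values in $(-1,1)$. The function $\psi'$ is $\pi^2$-Lipschitz, with values in $[0,\pi]$. With $u=b-\psi(a)$,
\begin{equation}\label{partials}
\partial_a\phi=-\psi'(a)\big(1+H'(u)\big)\le0,\qquad\partial_b\phi=H'(u).
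\end{equation}

(i) As a function of $(a,b)$, $u$ has Lipschitz constant at most $\sqrt{1+\pi^2}<3.3$. The two derivatives in \eqref{partials} therefore have Lipschitz constants at most $2\pi^2+3.3\pi<31$ and $3.3$, so $\phi$ is $32$-smooth. Links of equal parity involve disjoint coordinates, so $F_1$ and $F_2$ are $32$-smooth too. Every link is at least $-1$, and at $x=0$ it equals $1$ or $\sqrt5-2$. This gives $F(0)-\inf F\le2d$.

(ii) Links after the $j$-th are evaluated at $(0,0)$, where both derivatives in \eqref{partials} vanish. Among the remaining links, only the $j$-th involves $x_j$, and $|\partial_b\phi|\le1$.

(iii) Let $j\ge1$ be the first index with $x_j<1$. Then $\psi(x_{j-1})=2$. Link $j+1$, if present, makes a non-positive contribution to $\partial_jF(x)$ by \eqref{partials}. Hence $\partial_jF(x)\le H'(x_j-2)\le H'(-1)=-1/\sqrt2$.
\end{proof}

\noindent\emph{(Step 1: the instance.)} Take $W,E_1,E_2$ from Theorem \ref{thm-graph}. Write $\delta=\dist(E_1,E_2)$ and $\rho=|E_1|/n\in[\frac14,\frac12]$, and set
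\[
\varepsilon=\max\Big\{\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}},\ \frac{L\Delta}{T\sqrt{1-\beta}}\Big\},\qquad
d=2+\Big\lfloor\frac{12L\Delta}{\varepsilon}\Big\rfloor,\qquad
\lambda=\sqrt{\frac{32\Delta}{Ld}} .
\]
Let $f_i(x)=\frac\Delta dF_\nu(x/\lambda)$ for $i\in E_\nu$, and let $f_i=0$ at all other nodes. Then $f(x)=\frac{\rho\Delta}dF(x/\lambda)$. By Lemma \ref{chain}(i), each $f_i$ is $L$-smooth and $f(0)-\inf f\le2\rho\Delta\le\Delta$. The scaling multiplies gradients by $G=\Delta/(d\lambda)$, where $G^2=L\Delta/(32d)$. By Lemma \ref{chain}(iii),
\begin{equation}\label{large}
x_d=0\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac{\rho^2G^2}2\ge\frac{L\Delta}{1024\,d}.
\end{equation}

The oracle $\tilde g_i(x)$ tosses a coin $Z\sim\mathrm{Bernoulli}(p)$ with $p=G^2/(G^2+\sigma^2)$. It returns $\nabla f_i(x)$ with coordinate $\prog(x)+1$, if that exists, multiplied by $Z/p$. This is unbiased, and by Lemma \ref{chain}(ii) its variance is at most $G^2(1-p)/p=\sigma^2$.

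\medskip
\noindent\emph{(Step 2: progress.)} Toss all $nT$ coins in advance, $T$ for each node, and let $N$ be the number of successes. Call the largest index in $\bigcup_iC_i$ the \emph{frontier}, with value $0$ at the start, and let $K$ be its final value. We claim that every run satisfies
\begin{equation}\label{progress}
K\le N\qquad\text{and}\qquad K\le1+T/\delta .
\end{equation}
Write $E(j)=E_1$ for odd $j$ and $E(j)=E_2$ for even $j$. By Lemma \ref{chain}(ii), the answer to a query at $x$ vanishes beyond coordinate $j=\prog(x)+1$. Its $j$-th coordinate can be non-zero only if $Z=1$ and the querying node is in $E(j)$. Rounds do not move the frontier. So the frontier advances in unit steps, each using a different successful coin, and $K\le N$.

Now consider the period during which the frontier equals some $k\ge1$. A node that does not know $k$ can query only points with $\prog(x)\le k-1$, so it can learn $k$ from a query only if it is in $E(k)$. After $t$ rounds of this period, all nodes that know $k$ are therefore within distance $t$ of $E(k)$. Advancing to $k+1$ requires a node of $E(k+1)$ that knows $k$. Thus at least $\delta$ rounds separate consecutive advances, and $(K-1)\delta\le T$. This proves \eqref{progress}.

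\medskip
\noindent\emph{(Step 3: the error.)} If $\varepsilon$ equals the second term in its definition, then
\[
d>1+12T\sqrt{1-\beta}\ge1+T/\delta\ge K
\]
on every run. If it equals the first term, Markov's inequality and $d>12L\Delta/\varepsilon$ give
\[
\PP(K\ge d)\le\frac{\EE N}{d}\le\frac{nT\,G^2}{\sigma^2d}=\frac1{32}\Big(\frac{L\Delta}{\varepsilon d}\Big)^2\le\frac12 .
\]
In both cases $\hat x_d=0$ with probability at least $1/2$. By \eqref{large} and $d\le14\max\{1,L\Delta/\varepsilon\}$,
\[
\EE\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{2048\,d}\ge\frac{\min\{L\Delta,\varepsilon\}}{2048\cdot14}.
\]
Since $\varepsilon$ is at least half of the sum in \eqref{main} and $2048\cdot28<10^5$, the theorem follows. \qed

\end{document}
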